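# The Price of Non-Additive Coupling in Nonparametric Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When groups differ by additive offsets, Ren et al. (2026) estimate a target regression function at rate $\phi_n+\psi_m$, paying for the shared structure with $n$ source observations and for the offset with $m$ target observations. They leave other forms of coupling open. We show that this rate can fail when groups differ only by a scale and a shift inside an unknown monotone link of smoothness $p$. The minimax risk acquires the term $(n^\gamma m^{1-\gamma})^{-2p/(2p+1)}$, where
$$\gamma\in\Big\{0,\ \tfrac{p-1}{3p},\ \tfrac12,\ \tfrac12+\tfrac{p-1}{3p},\ 1\Big\}.$$
The exponent depends on whether the source transformations commute, whether the source regression functions cross, and the rank of the group that the transformations generate. The lower bound holds for all $p\ge1$. A two-stage estimator matches it up to logarithms for $p\ge3$, under an arithmetic condition that holds almost everywhere. Two sources never give $\gamma=1$, three non-commuting sources do, and pure shifts need four.

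## 1. Introduction

Transfer learning aims to charge a small target sample only for what distinguishes the target from its sources. Ren et al. (2026, Corollary 3.8) achieve this with deep ReLU networks under hierarchical composition models, provided that group effects are added to the output. Their conclusion asks about other couplings, and their simulation Scenario 3 already places the group effect in a latent layer.

We study a basic coupling of that kind. Each of $L\ge2$ source groups supplies $n$ observations, and the target group $0$ supplies $m$, where $2\le m\le n$. All observations are independent. In group $\ell$,
$$Y=g_\ell(X)+\epsilon,\qquad X\sim\mathrm{Unif}[0,1]^d,\quad \epsilon\sim N(0,1),$$
with $\epsilon$ independent of $X$, and
$$g_\ell=\Psi(A_\ell f)\quad(1\le\ell\le L),\qquad g_0=\Psi(A_0f)+G.\tag{1}$$
The increasing link $\Psi$ and the inner function $f$ are shared and unknown. The *adapters* $A_\ell t=a_\ell t+c_\ell$, with $a_\ell>0$, are the scale-and-shift maps used to condition neural networks (Perez et al., 2018). The target also has an additive offset $G$. Taking $\Psi=\mathrm{id}$ and $a_\ell=1$ gives an additive model.

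The paper has two results.

**A Lower Bound for All Estimators.** Theorem 3.3 shows that the effective sample size for the link is at most $N=n^\gamma m^{1-\gamma}$. The hard instances are arbitrarily close to the identity link, and the bound holds even when the source adapters are known.

**A Matching Two-Stage Estimator.** Theorem 3.6 attains this bound up to logarithms. The first stage passes on a list of candidate models, and the target sample chooses among them.

### 1.1 Related Literature

**Transfer Learning.** Du et al. (2017) allow a known transformation between source and target. Tripuraneni et al. (2020) obtain additive rates for shared representations by assuming task diversity. Fukuchi et al. (2026) insert an adapter between a pretrained feature map and head, and assume that the result can approximate the target. We ask how well any pretraining can deliver such a pair. Rates that mix the two sample sizes also arise when the designs differ (Zamolodtchikov, 2026; Xiang et al., 2026). Here all groups have the same design.

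**Regression with an Unknown Link.** Horowitz and Mammen (2007) show that an unknown link does not slow the estimation of an additive model with continuous covariates. The group label in (1) is discrete. Identification from finitely many curves was studied by Levine (1970) and, for instrumental variables, by D'Haultfœuille and Février (2015) and Torgovitsky (2015). The qualitative roles of periodic ambiguity, irrational ratios and crossing points come from that literature. Iteration toward a fixed point goes back to Koenigs.

Johnstone and Raimondo (2004) relate minimax deconvolution rates to Diophantine approximation, and our frequency counts follow their idea. Truncating a random Fourier sum, as in Lemma B.2, is a device of de Leeuw, Kahane and Katznelson. To our knowledge, the transfer rates below are new.

### 1.2 Notation

We write $\|\cdot\|$ for the norm of $L_2([0,1]^d)$, $\|\cdot\|_J$ for that of $L_2(J)$, and $|\cdot|$ for the Euclidean norm. The maximum-norm distance from $x$ to the integer lattice is $\langle x\rangle$. Put $e_j(z)=e^{2\pi ijz}$ and $\Delta_cV(z)=V(z+c)-V(z)$. Constants in $\lesssim$ may depend on the model class and the source adapters, but not on $n$ or $m$. The symbol $\lessapprox$ also hides a fixed power of $\log(en)$.

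### 1.3 Outline

Section 2 describes the estimator and defines $\gamma$. Section 3 states the bounds, and Section 4 lists what remains open. Formal definitions and proofs are in the appendices.

## 2. Methodology

The first stage fits a pilot $(\tilde\Psi,\tilde f)$ by least squares on half of each source sample. It then uses the other halves to construct a finite list $\Lambda$ of links that the sources have not ruled out. Each $\Phi\in\Lambda$ comes with the inner function $f_\Phi=\Phi^{-1}\circ\tilde\Psi\circ\tilde f$.

The second stage chooses $\hat g_0$ by least squares on the target sample among the functions
$$\Phi(Af_\Phi)+G',\qquad \Phi\in\Lambda,\tag{2}$$
where $A$ and $G'$ range over finite nets of target adapters and offsets. Appendix B.4 specifies the list and the nets.

### 2.1 Background on Commuting Adapters

We fix the affine indeterminacy in (1) by taking $A_1=\mathrm{id}$ and letting $f$ have range $[-1,1]$.

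Suppose the source adapters commute and are not all the identity. Then they are all shifts, or all dilations about one point $t_*$. Hence $A_\ell=F_{\theta_\ell}$ for real times $\theta_\ell$, where the flow $F$ is
$$F_z(t)=t+z\qquad\text{or}\qquad F_z(t)=t_*+e^{-z}(t-t_*).$$
The sources *cross* if $F$ is a dilation with $|t_*|<1$. Their regression functions then meet where $f=t_*$. Let
$$s=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\theta_2,\dots,\theta_L\}-1\ \le\ L-2,$$
and put $\gamma_0=(p-1)/(3p)$ if the sources cross and $\gamma_0=0$ otherwise. Define
$$\gamma=\begin{cases}\min\{1,\ s/2+\gamma_0\}&\text{if the source adapters commute},\\ 1&\text{otherwise},\end{cases}\qquad N=n^\gamma m^{1-\gamma}.\tag{3}$$

## 3. Theory

Fix $p\ge1$ and a sufficiently large constant $B$. Appendix A defines the class $\mathcal S$ of $p$-smooth links with slopes in $[1/B,B]$ and the hierarchical composition classes $\mathcal H_i=\mathcal H(l_i,\mathcal P_i)$, $i=0,1$.

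**Assumption 3.1.** We have $\Psi\in\mathcal S$, $f\in\mathcal H_0$ and $G\in\mathcal H_1$. The function $f$ takes values in $[-1,1]$, and $f(X)$ has a density between $1/B$ and $B$ there. The sets $\mathcal P_i\subset[1,\infty)\times\{1,\dots,d\}$ are finite, and some $(p',K)\in\mathcal P_0$ has $p'\le p$.

**Assumption 3.2.** The source adapters satisfy $A_2\ne\mathrm{id}$ and $|a_\ell-1|+|c_\ell|\le1/10$. The target adapter lies in a nonempty compact set $\mathcal A$ of increasing affine maps that send $[-1,1]$ into the interior of
$$I=\bigcup_{\ell=1}^L A_\ell[-1,1].$$
In the commuting case, $F$ does not fix $-1$ or $1$, and $\mathcal A$ contains $F_z$ for all $z$ in some interval of positive length.

Thus the groups are similar, and the target requires no extrapolation of the link. For fixed source adapters, let
$$\mathcal R_{n,m}=\inf_{\hat g}\sup_{\Psi,f,A_0,G}\mathbb E\|\hat g-g_0\|^2.$$
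The benchmark from the additive model is $\phi_n+\psi_m$, where
$$\phi_n=\max_{(p',K)\in\mathcal P_0}n^{-2p'/(2p'+K)},\qquad \psi_m=\max_{(p',K)\in\mathcal P_1}m^{-2p'/(2p'+K)}.$$

### 3.1 Lower Bound

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2,*
$$\mathcal R_{n,m}\gtrsim\phi_n+\psi_m+N^{-2p/(2p+1)}.$$

**Remark 3.4.** The proof replaces $(\Psi,f)$ by $(\Psi\circ\varphi^{-1},\varphi\circ f)$, where $\varphi$ nearly commutes with every source adapter but not with $A_0$. Three effects explain (3).

- An oscillation with the period of $A_2$ is invisible to the first two sources.
- Each further independent source leaves a fraction $(m/n)^{1/2}$ of these oscillations effectively hidden.
- Near a crossing point the oscillations accumulate and must be cut off at distance $r\asymp(m/n)^{1/3}$. Smoothness then permits only a fraction $r^{(p-1)/p}$ of the frequencies.

### 3.2 Matching Upper Bound

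**Assumption 3.5.** If the source adapters commute and $s\ge1$, put $s'=\min\{s,2\}$. After relabeling sources $2,\dots,L$, the vector $\vartheta=(\theta_3,\dots,\theta_{s'+2})/\theta_2$ satisfies
$$\langle j\vartheta\rangle^{s'}\ge \frac{c}{j\log^2(ej)}\qquad\text{for some }c>0\text{ and all }j\ge1.$$

By the Borel–Cantelli lemma, this holds for almost every choice of times. It imposes nothing when $L=2$ or when the adapters do not commute.

**Theorem 3.6.** *Suppose Assumptions 3.1, 3.2 and 3.5 hold. If the source adapters commute and $\gamma>0$, suppose also that $p\ge3$. Then the estimator (2) satisfies*
$$\sup_{\Psi,f,A_0,G}\mathbb E\|\hat g_0-g_0\|^2\lessapprox\phi_n+\psi_m+N^{-2p/(2p+1)}.$$

*Table 1. The exponent $\gamma$, for almost all times in the commuting rows.*

| Source adapters | $L=2$ | $L=3$ | $L\ge4$ |
|---|---|---|---|
| Commuting, not crossing (e.g. shifts) | $0$ | $\frac12$ | $1$ |
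| Commuting and crossing | $\frac{p-1}{3p}$ | $\frac12+\frac{p-1}{3p}$ | $1$ |
| Not commuting | does not occur | $1$ | $1$ |

Equally spaced shifts have $s=0$, so they give $\gamma=0$ for every fixed $L$.

**Remark 3.7.** Every value in Table 1 can govern the risk. Take $p=3$, $\mathcal P_0=\{(3,1)\}$, $\mathcal P_1=\{(10,1)\}$ and $m\asymp n^{9/10}$. The additive rate is $n^{-6/7}$. Up to logarithms, the minimax rate in (1) is
$$n^{-\frac67\cdot\frac{9+\gamma}{10}},\qquad \gamma\in\{0,\tfrac29,\tfrac12,\tfrac{13}{18},1\}.$$
For these classes and $\gamma<1$, reaching error $O(n^{-6/7})$ requires $m\gtrsim n$.

## 4. Conclusion

The rate $\phi_n+\psi_m$ of Ren et al. depends on additivity in an essential way. Two group-specific scalars inside an unknown link can make it unattainable, and (3) gives the loss.

The upper bound serves to establish sharpness. Its estimator uses the source adapters, searches over nets, and is not computationally efficient. We have not proved sharpness for $p<3$ in the commuting cases with $\gamma>0$, or for times that violate Assumption 3.5. Wider latent layers and nonlinear adapters also remain open.

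## A. Formal Definitions

Write $p=q+r$ with $q$ a nonnegative integer and $r\in(0,1]$. The $C^p$ norm is the maximum of the supremum norms of the derivatives of order at most $q$ and the $r$-Hölder constants of those of order $q$.

The class $\mathcal S$ consists of the maps $\Psi:\mathbb R\to\mathbb R$ with $|\Psi(0)|\le B$, difference quotients in $[1/B,B]$ and, if $p>1$, $\|\Psi'\|_{C^{p-1}}\le B$. Inverses and compositions of such maps are uniformly bounded in $C^p$ on bounded intervals.

Following Kohler and Langer (2021), $\mathcal H(l,\mathcal P)$ consists of the functions $M(h_1,\dots,h_K)$ with $(p',K)\in\mathcal P$ and $\|M\|_{C^{p'}(\mathbb R^K)}\le B$. The $h_i$ are coordinates of $x$ if $l=1$, and belong to $\mathcal H(l-1,\mathcal P)$ otherwise. For large $B$, inner layers can copy coordinates, so $\mathcal H(l,\mathcal P)\supset\mathcal H(1,\mathcal P)$.

All components are Lipschitz. The Kolmogorov–Tikhomirov bound therefore gives supremum-norm entropy $O(\max_{\mathcal P}\varepsilon^{-K/p'})$ at scale $\varepsilon\le1$. For $\mathcal S$ on a bounded interval it gives $O(\varepsilon^{-1/p})$.

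## B. Proofs

### B.1 Preliminaries

We use three standard facts.

- **Jackson's inequality.** For $1$-periodic $U$ and $R>0$, we have $\sum_{|j|\ge R}|\hat U(j)|^2\lesssim R^{-2p}\|U\|_{C^p}^2$.
- **Interpolation.** If $\|u\|_{C^3}\lesssim1$ on a fixed interval $J$, then $\|u'\|_J\lesssim\|u\|_J^{2/3}$ and $\|u''\|_\infty\lesssim\|u\|_J^{2/7}$. If $\|u\|_{C^1}\lesssim 1$, then $\|u\|_\infty\lesssim\|u\|_J^{2/3}$.
- **Fano's inequality.** Suppose $M\ge3$ models have pairwise Kullback–Leibler divergences at most $(\log M)/16$ and targets at pairwise distance at least $b$. Then the minimax risk is $\gtrsim b^2$.

For $0\le\ell\le L$, define
$$\mathcal D_\ell u=u\circ A_\ell-a_\ell u,\qquad \mathcal E(u)=\max_{1\le\ell\le L}\|\mathcal D_\ell u\|_{[-1,1]}.$$
By the definition of $I$,
$$\|u\|_I\lesssim\|u\|_{[-1,1]}+\mathcal E(u).\tag{4}$$

In the commuting case we may rescale time by any positive constant. Let $\xi(t)=\partial_zF_z(t)|_{z=0}$. This function is affine, and $\xi\circ A_\ell=a_\ell\xi$. A point $t_0$ with $\xi(t_0)\ne0$ defines a *chart* $\tau(z)=F_z(t_0)$, in which $dt=|\xi|\,dz$. With $V_u=(u/\xi)\circ\tau$, whenever $A_\ell=F_{\theta_\ell}$ we have
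$$(\mathcal D_\ell u)\circ\tau=a_\ell\,(\xi\circ\tau)\,\Delta_{\theta_\ell}V_u.\tag{5}$$

### B.2 Auxiliary Lemmas

**Lemma B.1.** *Let $\hat g$ be the least squares estimator from $k$ observations over a finite class $\mathcal C$. Suppose $\mathcal C$ and the regression function $g$ are uniformly bounded. With probability at least $1-2e^{-x}$,*
$$\|\hat g-g\|^2\lesssim\min_{g'\in\mathcal C}\|g'-g\|^2+(\log|\mathcal C|+x)/k.$$
*The same holds for $L$-tuples with $k$ observations per group.*

*Proof.* For $h=g'-g$, one observation has excess loss $W=h(X)^2-2\epsilon h(X)$. Then
$$\mathbb Ee^{-W/4}=\mathbb Ee^{-h^2/8}\le e^{-c\|h\|^2},\qquad \mathbb Ee^{W/4}=\mathbb Ee^{3h^2/8}\le e^{C\|h\|^2}.$$
Apply Markov's inequality to the summed losses, using the first bound for every $g'\in\mathcal C$ and the second for the best $g'$. Comparing the losses of $\hat g$ and the best $g'$ gives the claim. ∎

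**Lemma B.2.** *Let $\beta\in\mathbb R^s$, $\varepsilon\in(0,1]$ and $z_1,z_2\in\mathbb R$. Let $Q$ be an integer with $Q\varepsilon^s\ge C_0(s)$. There exist $\theta_0\in\mathbb R/\mathbb Z$ and a family $\mathcal W$ of real trigonometric polynomials of degree at most $2Q$, with $\log|\mathcal W|\gtrsim Q\varepsilon^s$, such that for distinct $w,w'\in\mathcal W$,*
$$w(z_1)=w(z_2)=0,\quad\|w\|_\infty\lesssim1,\quad\|\Delta_{\beta_i}w\|_{[0,1]}\lesssim\varepsilon,\quad\|\Delta_{\theta_0}(w-w')\|_{[0,1]}\ge\tfrac14.$$

*Proof.* Place $0,\beta,\dots,Q\beta$ modulo $1$ in $\lceil1/\varepsilon\rceil^s$ equal boxes. Differences within the fullest box give at least $Q(\varepsilon/2)^s-1$ integers $j\in[1,Q]$ with $\langle j\beta\rangle\le\varepsilon$. By averaging, some $\theta_0$ has $\langle j\theta_0\rangle\ge1/4$ for at least half of them. Call this set $J$, and put $k=|J|$.

For signs $\sigma\in\{\pm1\}^J$, let $v_\sigma(z)=\sqrt{2/k}\sum_{j\in J}\sigma_j\sin(2\pi jz)$. Then $\|v_\sigma\|_{[0,1]}=1$ and $\|\Delta_{\beta_i}v_\sigma\|_{[0,1]}\le2\pi\varepsilon$.

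The average of $\int_0^1v_\sigma^4$ over $\sigma$ is at most $12$, so at least half the sign vectors have $\int_0^1 v_\sigma^4\le24$. By Hoeffding's inequality, a Hamming ball of radius $k/8$ contains at most $2^ke^{-9k/32}$ points. We can therefore select $\frac12e^{9k/32}$ of these vectors at mutual distance at least $k/8$. They satisfy $\|\Delta_{\theta_0}(v_\sigma-v_{\sigma'})\|_{[0,1]}\ge1$.

Clip $v_\sigma$ to $[-40,40]$, which moves it by at most $\sqrt{24}/40<1/8$ in $L_2$. Then apply the de la Vallée Poussin operator. This operator fixes polynomials of degree $Q$, returns degree at most $2Q$, has Fourier multipliers in $[0,1]$, and has norm at most $3$ on $L_\infty$. Neither step increases the $L_2$ norm of a function or of any of its differences. The results $w_\sigma$ are bounded by $120$ and lie within $1/8$ of $v_\sigma$. Their separation is thus at least $1/2$.

Finally, among the vectors $(w_\sigma(z_1),w_\sigma(z_2))$, choose a basis of their span with maximal absolute determinant. By Cramer's rule, each $w_\sigma$ can be made to vanish at both points by subtracting at most two fixed members of the family, with coefficients in $[-1,1]$. Keep those $\sigma$ whose coefficients lie in the fullest grid square of side $1/16$. This retains a constant fraction of the family and reduces the separation by at most $1/4$. ∎

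**Lemma B.3.** *If the source adapters do not commute, then $\|u\|_I\lesssim\mathcal E(u)$ for all $u\in L_2(I)$.*

*Proof.* Take non-commuting source adapters $At=at+c$ and $\bar At=\bar at+\bar c$ with $|a-1|\ge|\bar a-1|$. Then
$$\nu:=A\bar At-\bar AAt=(a-1)\bar c-(\bar a-1)c$$
is a nonzero constant, and $|\nu|\le|a-1|/5$.

In $L_2[-0.9,0.9]$, both $u\circ A\bar A$ and $u\circ\bar AA$ are within $C\mathcal E(u)$ of $a\bar au$. Hence $\|\Delta_\nu u\|_{[-0.7,0.7]}\lesssim\mathcal E(u)$. On $[-0.6,0.6]$, the function $u$ is therefore within $C\mathcal E(u)$ of the periodic extension $U$ of its restriction to $[0,|\nu|)$.

Let $M^2$ be the mean of $U^2$ over a period, and put $J=[-1/2,1/2]$. Counting whole periods shows that $\|U\|_J$ and $\|U\circ A\|_J$ differ from $M$ by at most $M|\nu|$ and $M|\nu|/a$, respectively. Thus
$$\mathcal E(u)\gtrsim\|U\circ A-aU\|_J\ge M\big(|a-1|-|\nu|(a+a^{-1})\big)\ge M|a-1|/2.$$
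This proves $\|u\|_{[-0.6,0.6]}\lesssim\mathcal E(u)$.

Let $b_*$ be the supremum of those $b\le1$ for which $\|u\|_{[0,b]}\le C_b\mathcal E(u)$ holds for all $u$. The maps $A$ and $\bar A$ have no common fixed point. So one of $A^{\pm1},\bar A^{\pm1}$ sends a neighborhood of $b_*$ into $[0,b]$ for some $b<b_*$. The corresponding identity $u\circ A_\ell=a_\ell u+\mathcal D_\ell u$ extends the bound to the part of that neighborhood in $[0,1]$. Hence the bound holds with $b=1$. Argue likewise on $[-1,0]$ and apply (4). ∎

For the next lemma and for Appendix B.4, scale time so that $\theta_2=\pm1$. If $\theta_2=-1$, then $\Delta_1V(z)=-\Delta_{-1}V(z+1)$. In either case, (5) expresses $\Delta_1V_u$ through $\mathcal D_2u$.

Without crossing, use one chart, with $t_0=0$. With crossing, use one chart on each side of $t_*$, with $t_0$ close to $t_*$, and let $a<1$ be the slope of $F_1$. We then have $\tau(z)\in(-1,1)$ for $|z|\le3+\max_\ell|\theta_\ell|$. Without crossing, this holds because each $A_\ell^{\pm1}$ moves points of $[-1,1]$ by at most $1/9$.

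Fix a smooth nondecreasing $H$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set
$$\omega_c(z)=H(z)-H(z-c),\qquad\alpha_j(u)=\int V_u\,\omega_1\,\bar e_j\,dz.$$
Let $\alpha^R(u)$ collect the coefficients with $|j|\le R$ from all charts.

**Lemma B.4.** *If the source adapters commute, then for $R\ge1$,*
$$\|u\|_I\lesssim\mathcal E(u)+|\alpha^R(u)|+R^{-p}\|u\|_{C^p(I)}.\tag{6}$$
*Moreover, for $c=\theta_\ell$ with $1\le\ell\le L$, and in the crossing case for every $c\ge0$,*
$$\int V_u(z+c)\,\omega_1\bar e_j\,dz=e_j(c)\Big[\alpha_j(u)+\int\Delta_1V_u\,\omega_c\,\bar e_j\,dz\Big].\tag{7}$$

*Proof.* The periodization of $\omega_1V_u$ has Fourier coefficients $\alpha_j(u)$. On $[0,1]$ it equals $V_u(z)+\omega_1(z+1)\Delta_1V_u(z)$. Jackson's inequality and (5) therefore bound $\|u\|_{\tau[0,1]}$ by the right side of (6).

The identity $u\circ A_2=a_2u+\mathcal D_2u$ carries this bound successively to the cells $J_k=\tau[k,k+1]\cap[-1,1]$. Only finitely many cells are nonempty, except when they approach a crossing point. There, for $k\ge0$,
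$$\|u\|_{J_{k+1}}\le a^{3/2}\|u\|_{J_k}+C\|\mathcal D_2u\|_{J_k\cup J_{k+1}}.$$
Since $a<1$, taking $\ell_2$ norms in $k$ and applying (4) proves (6).

For (7), translate the variable by $c$ and use $\omega_1(z-c)=\omega_1(z)+\omega_c(z-1)-\omega_c(z)$. ∎

### B.3 Proof of Theorem 3.3

Take $\Psi=\mathrm{id}$ and fix $A_0$. Perturb $f(x)=2x_1-1$ by the usual small disjoint bumps in $K$ variables, for the least favorable pair in $\mathcal P_0$. The bumps vanish at the boundary and keep the slope in $x_1$ within $[1,3]$, so Assumption 3.1 holds. The standard regression lower bound (Tsybakov, 2009, Chapter 2) gives $\mathcal R_{n,m}\gtrsim\phi_n$. Perturbing only $G$ gives $\mathcal R_{n,m}\gtrsim\psi_m$.

Put $\delta=N^{-p/(2p+1)}$. If $\gamma=1$, then $\delta^2\le\phi_n$. If $m\delta^2$ is bounded, then $\delta^2\lesssim\psi_m$. We may therefore assume that the adapters commute, that $\gamma=s/2+\gamma_0<1$, and that $m\delta^2$ exceeds a large constant.

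**Construction.** The times generate a free abelian group with a basis $\beta_0,\dots,\beta_s$, where $\beta_0>0$. Rescale time so that $\beta_0$ is a large integer. We can then arrange that:

- each source time is an integer combination of $1,\beta_1,\dots,\beta_s$;
- the available target times contain an interval $T$ of length one;
- some chart has $\tau[0,1]\subset(-1,1)$, lying to the right of $t_*$ if the sources cross.

Apply Lemma B.2 with
$$\varepsilon=(m/n)^{1/2},\qquad Q=\lceil(m/n)^{\gamma_0}\delta^{-1/p}\rceil,$$
letting $z_1,z_2$ include any preimages of $\pm1$ under $\tau$. Since $Q\varepsilon^s\ge(m/n)^\gamma\delta^{-1/p}=m\delta^2$, we get $\log|\mathcal W|\gtrsim m\delta^2$. Represent $\theta_0$ in $T$, and set $A_0=F_{\theta_0}$ and $G=0$.

Define a cutoff $\zeta$ as follows.

- Without crossing, let $\zeta$ be a fixed smooth function that equals one on $I$ and has compact support in $\tau(\mathbb R)$. Put $r=1$.
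- With crossing, put $r=r_0(m/n)^{1/3}$ and $\zeta(t)=\zeta_0(t)H((t-t_*)/r-1)$. Here $\zeta_0$ is fixed, smooth, compactly supported and equal to one on $I$. Choose $r_0$ so small that $\zeta=1$ on $\tau[0,1]$ and on $\tau([0,1]+T)$.

For $w\in\mathcal W$ and $b=c_1\delta$, set
$$u_w=b\,\xi\,\zeta\cdot(w\circ\tau^{-1})$$
on $\tau(\mathbb R)$, and $u_w=0$ elsewhere. Then $u_w(\pm1)=0$ and $\|u_w\|_\infty\lesssim b$.

Bernstein's inequality gives $\|w^{(i)}\|_\infty\lesssim Q^i$. In the crossing case, $\tau^{-1}$ is a logarithm and $t-t_*\ge r$ on the support of $u_w$. In both cases, therefore, $\|u_w^{(i)}\|_\infty\lesssim bQ^ir^{1-i}$ for integers $i\ge1$. Interpolating between integers gives
$$\|u_w\|_{C^p}\lesssim bQ^pr^{1-p}\lesssim c_1.$$
For small $c_1$, the map $\varphi_w=\mathrm{id}+u_w$ has slopes in $[1/2,3/2]$ and fixes $\pm1$. Hence
$$\Psi_w=\varphi_w^{-1},\qquad f_w(x)=\varphi_w(2x_1-1)$$
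satisfy Assumption 3.1.

**Divergences.** Put $t=2x_1-1$ and write $g_{\ell,w}=A_\ell t+q$. The equation $\varphi_w(g_{\ell,w})=A_\ell\varphi_w(t)$ reads
$$q+\mathcal D_\ell u_w(t)=u_w(A_\ell t)-u_w(A_\ell t+q).$$
Consequently, for $0\le\ell\le L$,
$$|q|\le2|\mathcal D_\ell u_w(t)|,\qquad|q+\mathcal D_\ell u_w(t)|\lesssim c_1|\mathcal D_\ell u_w(t)|.\tag{8}$$

Consider a source. In the crossing case, the region $|t-t_*|\le4r$ contributes $O(b^2r^3)$ to $\|\mathcal D_\ell u_w\|_{[-1,1]}^2$. On the rest of the chart, both cutoffs equal one. By (5), this part contributes at most
$$Cb^2\int_{\tau^{-1}[-1,1]}|\xi(\tau(z))|^3\,|\Delta_{\theta_\ell}w(z)|^2\,dz\lesssim b^2\varepsilon^2.$$
The last bound holds because $\Delta_{\theta_\ell}w$ is periodic, and either the range of integration is bounded or the weight decays geometrically.

Thus $n\mathcal E(u_w)^2\lesssim mb^2$. For the target, $\|\mathcal D_0u_w\|_\infty\lesssim b$. By (8), all pairwise divergences are at most $Cc_1^2m\delta^2$. This is below $(\log|\mathcal W|)/16$ for small $c_1$.

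**Separation.** By (5) and Lemma B.2, $\|\mathcal D_0(u_w-u_{w'})\|_{\tau[0,1]}\ge cb$. Then (8) gives
$$\|g_{0,w}-g_{0,w'}\|\ge c'b-Cc_1b\gtrsim b$$
for small $c_1$. Fano's inequality yields $\mathcal R_{n,m}\gtrsim\delta^2$. ∎

### B.4 Proof of Theorem 3.6

Put
$$\eta^2=\phi_n,\qquad\delta^2=\max\{\phi_n,\psi_m,N^{-2p/(2p+1)}\},\qquad Q=\delta^{-1/p}.$$
Then $\eta\le\delta\le1$ and $Q/N\le\delta^2$. All candidates are uniformly bounded, so we may assume that $n$ is large and ignore events of probability $O(1/n)$.

**Step 1: the pilot.** Choose admissible pairs $(\Psi,f)$ whose source regression functions form an $\eta$-net in supremum norm. By Appendix A, the log-cardinality can be taken to be $O(n\eta^2)$. Fit the pilot over this net. By Lemma B.1, with probability at least $1-2/n$,
$$\max_\ell\|g_\ell-\tilde g_\ell\|\lesssim\eta,\qquad\tilde g_\ell=\tilde\Psi(A_\ell\tilde f).$$
Condition on such a pilot.

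For $\Phi\in\mathcal S$, put $\chi_\Phi=\Phi^{-1}\circ\tilde\Psi$ and $v_\Phi=\chi_\Phi-\mathrm{id}$. These are uniformly bounded in $C^p(I)$. Omit the subscript when $\Phi$ is the true link. The functions
$$h_\ell=\Psi^{-1}(g_\ell)-\Psi^{-1}(\tilde g_\ell)=A_\ell f-\chi(A_\ell\tilde f)$$
satisfy $\|h_\ell\|\lesssim\eta$ and the exact identity
$$a_\ell h_1-h_\ell=(\mathcal D_\ell v)\circ\tilde f.\tag{9}$$
Since the density of $\tilde f(X)$ is bounded below, $\mathcal E(v)\le C_1\eta$.

We will construct a list $\Lambda$ with
$$\log|\Lambda|\lessapprox m\delta^2,\qquad\mathbb E\min_{\Phi\in\Lambda}\|\chi_\Phi-\chi\|_I^2\lessapprox\delta^2.\tag{10}$$
If the adapters do not commute, $\Lambda=\{\tilde\Psi\}$ works by Lemma B.3. Steps 2–5 treat the commuting case.

**Step 2: reduction to a subspace.** It suffices to compute from the sources a linear space $W$ with
$$\dim W\lessapprox m\delta^2,\qquad\mathbb E\operatorname{dist}(\alpha^Q(v),W)^2\lessapprox\delta^2.\tag{11}$$
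Indeed, $|\alpha^Q(v)|\le C$. Take a $\delta$-net of the ball of radius $C$ in $W$. For each net point $w$, put into $\Lambda$ a link that minimizes $|\alpha^Q(v_\Phi)-w|$, to within $\delta$, subject to $\mathcal E(v_\Phi)\le C_1\eta$. The true link is feasible, so some $\Phi\in\Lambda$ has
$$|\alpha^Q(v_\Phi-v)|\lesssim\delta+\operatorname{dist}(\alpha^Q(v),W).$$
Now (6) gives (10).

If $\gamma=0$, then $Q\le m\delta^2$, and the whole space satisfies (11). Assume from here that $\gamma>0$ and $p\ge3$.

**Step 3: $\chi$ is nearly affine.** We claim that there is a bounded number $\lambda$ such that
$$\begin{cases}|\chi'(t)-\lambda|\lesssim\eta^{2/7}|t-t_*|\ \text{ on }I&\text{with crossing},\\ \|\chi'-\lambda\|_I\lessapprox\eta^{1/2}&\text{without crossing}.\end{cases}\tag{12}$$

With crossing, interpolation applied to $\mathcal D_\ell v$ gives $|a_\ell\chi''\circ A_\ell-\chi''|\lesssim\eta^{2/7}$ on $[-1,1]$. For $\ell=2$ this implies
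$$|\chi''(t)|\le a|\chi''(F_1t)|+C\eta^{2/7}.$$
Since $F_1$ maps $[-1,1]$ into itself, $|\chi''|\lesssim\eta^{2/7}$ there, and hence on $I$. Take $\lambda=\chi'(t_*)$.

Write $V=V_v$ and $\alpha_j=\alpha_j(v)$. Put $y_j=\langle j\vartheta\rangle$ if $s\ge1$ and $y_j=0$ otherwise. In both cases, (7) gives
$$(e_j(\theta_\ell)-1)\alpha_j=\int\Delta_{\theta_\ell}V\,\omega_1\bar e_j-e_j(\theta_\ell)\int\Delta_1V\,\omega_{\theta_\ell}\bar e_j,\tag{13}$$
and $\max_\ell|e_j(\theta_\ell)-1|\ge4y_j$.

Without crossing we have $s\ge1$, so $y_j\gtrapprox1/|j|$ for $0<|j|\le n$. Bessel's inequality in (13) gives $\sum_jy_j^2|\alpha_j|^2\lesssim\eta^2$. The function $u=v-\alpha_0\xi$ has $\mathcal E(u)=\mathcal E(v)$, zeroth coefficient zero, and the same other coefficients as $v$. With $R=\eta^{-1/4}$, (6) gives
$$\|u\|_I\lessapprox R\eta+R^{-3}\lesssim\eta^{3/4}.$$
Interpolation proves (12) with $\lambda=1+\alpha_0\xi'$.

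**Step 4: estimating linear functionals.** Let $\tilde\mu$ be the density of $\tilde f(X)$, which is known. For a bounded $\kappa$ on $[-1,1]$, let $S_\ell(\kappa)$ be the average over the second half of source $\ell$ of
$$Z_\ell\,\frac{\kappa(\tilde f(X))}{\tilde\mu(\tilde f(X))},\qquad Z_\ell=\frac{Y-\tilde g_\ell(X)}{\tilde\Psi'(A_\ell\tilde f(X))}.$$
Put $T_\ell(\kappa)=a_\ell S_1(\kappa)-S_\ell(\kappa)$. Taylor expansion of $\Psi^{-1}$ at $\tilde g_\ell$ gives
$$h_\ell=\chi'(A_\ell\tilde f)\,\mathbb E[Z_\ell\mid X]+O\big((g_\ell-\tilde g_\ell)^2\big).$$
By (9) and the Cauchy–Schwarz inequality,
$$\mathbb E\Big|\lambda T_\ell(\kappa)-\int_{-1}^1\kappa\,\mathcal D_\ell v\Big|^2\lesssim\frac{\|\kappa\|_{[-1,1]}^2}{n}+\eta^2\max_{1\le k\le L}\|\kappa\cdot(\chi'\circ A_k-\lambda)\|_{[-1,1]}^2+\eta^4\|\kappa\|_\infty^2.\tag{14}$$
By (5), an integral $\int\Delta_{\theta_\ell}V\,g\,dz$ equals $\int\kappa\,\mathcal D_\ell v\,dt$ for a known $\kappa$ with $|\kappa\circ\tau|\asymp|g|/(\xi\circ\tau)^2$. We can thus estimate all such integrals, up to the common unknown factor $\lambda$.

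**Step 5: choosing an estimator for each frequency.** Work in each chart. For $1\le|j|\le Q$, put $r_j=(|j|/Q)^{p/(p-1)}$ with crossing and $r_j=0$ without. Let
$$\rho_j=\max\{y_j^2,\ r_j^3\}.$$

Suppose $s\ge1$ and $1\le R\le Q$. By Assumption 3.5, the points $j\vartheta$ with $0\le j\le R$ are separated modulo $1$ by some $\varsigma$ with $\varsigma^{s'}\gtrapprox1/R$. The number of $j\in[1,R]$ with $y_j\le y$ is zero if $y<\varsigma$, and is at most $(3y/\varsigma)^{s'}$ otherwise. It is therefore $\lessapprox Ry^{s'}$.

The inequality $\rho_j\le x$ forces $|j|\le Qx^{\gamma_0}$ and $y_j\le\sqrt x$. So, for $s=0$ as well,
$$\#\{j:\rho_j\le x\}\lessapprox Qx^\gamma\qquad(0<x\le1).$$
In particular, $\min_j\rho_j\gtrapprox Q^{-1/\gamma}$. Dyadic summation gives
$$\#\{j:\rho_j\le m/n\}\lessapprox m\delta^2,\qquad\sum_{\rho_j>m/n}\frac1{n\rho_j}\lessapprox\frac QN\le\delta^2,\qquad\sum_j\frac1{\rho_j}\lessapprox Q^{1/\gamma}.\tag{15}$$
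We define $\hat\alpha_j$ in three cases.

*(a) $j=0$ or $\rho_j\le m/n$.* Set $\hat\alpha_j=0$. These coordinates are left to the target sample.

*(b) $\rho_j=y_j^2>m/n$.* Use (13) with the $\ell$ that maximizes $|e_j(\theta_\ell)-1|$, and estimate its right side by Step 4. By (14),
$$\mathbb E|\lambda\hat\alpha_j-\alpha_j|^2\lesssim\rho_j^{-1}\big(n^{-1}+\eta^2\|\chi'-\lambda\|_I^2+\eta^4\big).$$
The terms with $n^{-1}$ are covered by (15). For the others, use (12), (15) and $Q\le\delta^{-1/3}$.

- Without crossing, $\gamma\ge1/2$, and their sum is $\lessapprox\eta^3Q^2\le\delta^2$.
- With crossing, this case requires $s\ge1$, so $\gamma\ge13/18>2/3$. Their sum is $\lessapprox\eta^{2+4/7}Q^{3/2}\le\delta^2$.

*(c) Otherwise, $\rho_j=r_j^3>m/n$.* The sources cross. Let $k_j$ be the least integer $k\ge0$ with $a^k\le r_j$. By (7),
$$\alpha_j=-\int\Delta_1V\,\omega_{k_j}\bar e_j+\int V(z+k_j)\,\omega_1\bar e_j.\tag{16}$$
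Let $\hat\alpha_j$ be the estimate of the first term from Step 4. Its test function satisfies $|\kappa(t)|\lesssim|t-t_*|^{-2}\mathbf 1\{|t-t_*|\ge cr_j\}$. By (12) and (14), the mean squared error of $\lambda\hat\alpha_j$ for that term is at most a constant times
$$\frac1{nr_j^3}+\frac{\eta^{2+4/7}}{r_j}+\frac{\eta^4}{r_j^4}.$$
We have $\sum_jr_j^{-1}\lesssim\delta^{-1/(p-1)}\le\delta^{-1/2}$, and hence $\sum_jr_j^{-4}\lesssim\delta^{-2}$. Together with (15), the total error is $\lessapprox\delta^2$.

For the second term of (16), write $v=P+v_1$, where $P$ is the Taylor polynomial of degree $\lceil p\rceil-1$ at $t_*$. The contribution of $P$, viewed as a vector supported on the coordinates of case (c), is linear in $P$. It lies in a known space $W_0$ of dimension at most $\lceil p\rceil$.

For the remainder,
$$V_{v_1}(z+k)=\frac{v_1\big(t_*+a^k(\tau(z)-t_*)\big)}{a^k\,\xi(\tau(z))}$$
has $C^p[0,2]$ norm $O(a^{k(p-1)})$. Every $j$ with $k_j=k$ satisfies $|j|\ge Qa^{k(p-1)/p}$. By Jackson's inequality, the squared contributions of these $j$ sum to $O(Q^{-2p})=O(\delta^2)$. Only $O(\log n)$ values of $k$ occur.

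Let $W$ be the complex span of $\hat\alpha$, of $W_0$, and of the coordinate vectors from case (a). It contains $\lambda\hat\alpha$, so the three cases and (15) prove (11).

**Step 6: the target stage.** First we check that $\chi(I)$ covers the target's range. The variables $f(X)$ and $\chi(\tilde f(X))$ are $O(\eta)$ apart in $L_2$. Their densities are bounded below on their ranges, $[-1,1]$ and $\chi[-1,1]$. Hence $|v(\pm1)|\lesssim\eta^{2/3}$.

Interpolation gives $|\mathcal D_\ell v|\lesssim\eta^{2/3}$ on $[-1,1]$, so $|v|\lesssim\eta^{2/3}$ at both endpoints of $I$. By Assumption 3.2, $A_0[-1,1]\subset\chi(I)$ for large $n$.

For $\Phi\in\mathcal S$ and $t\in I$,
$$|\Phi(\chi(t))-\Psi(\chi(t))|=|\Phi(\chi(t))-\Phi(\chi_\Phi(t))|\le B|\chi(t)-\chi_\Phi(t)|.$$
Also $f_\Phi-f=(\chi_\Phi-\chi)\circ\tilde f-h_1$. The density and slope bounds now yield
$$\|\Phi(A_0f_\Phi)-\Psi(A_0f)\|\lesssim\eta+\|\chi_\Phi-\chi\|_I.$$

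In (2), use $\delta$-nets of $\mathcal A$ and $\mathcal H_1$. By (10) and Appendix A, the candidate class has log-cardinality $\lessapprox m\delta^2$. Its best member has expected squared error $\lessapprox\delta^2$. The class is independent of the target sample, so integrating the tail bound of Lemma B.1 gives $\mathbb E\|\hat g_0-g_0\|^2\lessapprox\delta^2$. ∎
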